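\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\a{{\bf a}}
\def\b{{\bf b}}
\def\e{{\bf e}}
\def\f{{\bf f}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\n{{\bf n}}
\def\p{{\bf p}}
\def\s{{\bf s}}
\def\w{{\bf w}}
\def\y{{\bf y}}
\def\P{{\bf P}}
\def\Cal{{\rm Cal}}
\def\Reg{{\rm Reg}}

\begin{document}
\title{Calibrating Conditional Forecasts Before the Side Information Arrives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin's log-optimal portfolio is computed from a calibrated forecast which
is a whole table of conditional distributions of the return vector, one for
each signal. We ask how many rounds are needed to calibrate such tables when
they are chosen before the current signal is known. Let an adversary choose
among $K$ signals and $M$ return vectors. For fixed $M\ge2$ and $\epsilon>0$,
as $K\to\infty$, the number of rounds needed for expected $l_1$ error
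$\epsilon$ lies between $K^{c_M/\epsilon-2-o(1)}$ and
$K^{c_M/\epsilon+o(1)}$, where $c_M=2-2/(2^M-1)$. We also consider an
investor who announces tables of portfolios, each of which is compared with
its best replacement in hindsight. For a fixed finite set of positive return
vectors and a non-integer $\alpha>0$, his minimax loss of growth rate over
$K^\alpha$ rounds tends to exactly $R/\lceil\alpha\rceil$, where $R$ is the
minimax loss in one round.
\end{abstract}

\section{Introduction}\label{intro}

We use the market model with side information of Cover and
Ordentlich~\cite{CO}, in the discretized form given to it by
V'yugin~\cite{V}.

There are $k$ assets, and $\Gamma$ is the simplex of portfolios. In each
round a signal $z_t\in\{1,\dots,K\}$ is published and an outcome
$x_t\in\{1,\dots,M\}$ occurs. Outcome $i$ stands for a return vector
$\a_i\in[\lambda_1,\lambda_2]^k$, where $0<\lambda_1<\lambda_2$; it
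multiplies the capital held in a portfolio $\b$ by $\b\cdot\a_i$. A
stationary strategy assigns a portfolio to each signal. Signals and outcomes
are arbitrary. We write $\log$ for the binary logarithm.

When the law of the market is known, it is optimal to maximize the
conditional expectation of the log-return~\cite{AC}. In~\cite{V} the law is
replaced by forecasts calibrated in the sense of Dawid~\cite{Daw} and Foster
and Vohra~\cite{FV}. These forecasts have an unusual form. Each is a
{\it table} of $K$ distributions, one for each signal. Calibration means
that, over the rounds in which a given table was announced, its rows agree
with the observed conditional frequencies. The tables come from an
approachability game in which the opponent picks the signal and the outcome
together. They are therefore chosen without looking at the current signal,
although the trading protocol of~\cite{V} would allow it. The bound obtained
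there is about $\epsilon^{-KM-1}$ rounds for error $\epsilon$.

What does it cost to fix the table before the signal? A forecaster who sees
the signal can run a separate calibrated procedure for each of its values,
and needs $O(K)$ rounds for fixed $M$ and $\epsilon$. One who does not can
calibrate the joint law of signal and outcome, losing a factor of two in the
error. For unconditional forecasts in dimension $d$, Peng~\cite{Peng} and
Fishelson et al.~\cite{FGMS} need $d^{\tilde O(1/\epsilon^2)}$ rounds.
Fishelson and Mohri~\cite{FM} obtain bounds of the form $d^{O(1/\epsilon)}$,
which are sharpened in~\cite{Sharp}. However, a table says nothing about
which signals will occur, so lower bounds for the joint law do not apply to
it. The closest lower bound we know is that of Daskalakis et
al.~\cite{DFGSZ}: swap regret $\epsilon$ in an extensive-form game of size
$K$ can require $\exp(\Omega(\min\{K^{1/14},\epsilon^{-1/6}\}))$ rounds. For
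fixed $\epsilon$ this bound stops growing with $K$.

In Section~\ref{main} we show that, for fixed $M\ge2$ and $\epsilon$, the
number of rounds is a power of $K$ whose exponent is asymptotically between
$c_M/\epsilon-2$ and $c_M/\epsilon$, where
$$
c_M=2-\frac{2}{2^M-1}.
$$
For two outcomes $c_2=4/3$. Section~\ref{rate} gives a lower bound in which
$\epsilon$ may decrease with $K$; it also strengthens the bound
of~\cite{DFGSZ}. In Section~\ref{wealth} we measure the error by lost wealth
and find its exact limit over $K^\alpha$ rounds for every non-integer
$\alpha>0$. The limit is a step function of $\alpha$.

Several tools are borrowed. Attaching one decision to each block of a tree of
time intervals is the idea of Dagan et al.~\cite{DDFG} and Peng and
Rubinstein~\cite{PR}, applied to calibration in~\cite{Peng,FGMS}. Random
adversaries built on such trees appear in~\cite{DDFG,PR,DFGSZ,Peng}.
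Predicting the average over a block from earlier blocks by a variance
argument goes back to Drucker~\cite{Dru}. Our contribution is the adversary
of Lemma~\ref{market} and the potential built from Lemma~\ref{bellman}, which
give the same constant $c_M$.

\section{Main result}\label{main}

{\bf The game}.
For $\n\in\mathbb R^M_+$ let $|\n|$ be the sum of its coordinates, and let
$\e_1,\dots,\e_M$ be the unit vectors. A {\it table} is a tuple
$\s=(\s_1,\dots,\s_K)$ of {\it rows} taken from some fixed set. The game is
shown in Fig.~\ref{protocol}. Both players see all earlier moves and draws.

\begin{figure}
\fbox{\parbox{11.6cm}{%
FOR $t=1,\dots,T$\\
{\it Investor} announces a finitely supported distribution $\P_t$ on tables.\\
{\it Market} announces a signal $z_t$ and an outcome $x_t$.\\
A table $\p_t$ is drawn from $\P_t$.\\
ENDFOR}}
\caption{Protocol of the game with tables}\label{protocol}
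\end{figure}

Let $w_t(\s)$ be the indicator of $\p_t=\s$. The {\it error} is
\begin{equation}\label{error}
\frac1T\sum_{\s}\sum_{j=1}^K
\rho\Bigl(\s_j,\sum_{t:\,z_t=j}w_t(\s)\,\e_{x_t}\Bigr).
\end{equation}
We allow any function of the form
$\rho(q,\n)=\max_{\g\in G(q)}\g\cdot\n$, where for each row $q$ the set
$G(q)\subseteq[-\Lambda,\Lambda]^M$ is compact and contains zero. Such a
function is nonnegative, positively homogeneous, subadditive and
$\Lambda$-Lipschitz in $\n$ for the $l_1$ norm. Let $V_\rho(K,T)$ be the
infimum over {\it Investor}'s strategies of the largest expected error that
{\it Market} can cause.

For calibration the rows are probability vectors and
$$
\rho(q,\n)=\|\n-|\n|q\|_1 .
$$
Here $G(q)=\{\sigma-(\sigma\cdot q){\bf 1}:\sigma\in[-1,1]^M\}$ and
$\Lambda=2$, and (\ref{error}) is the quantity in Theorem~2 of~\cite{V}. In
this case we write $\Cal(K,T)$ for $V_\rho(K,T)$. Let $T_\epsilon(K)$ be the
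least $T$ with $\Cal(K,T)\le\epsilon$.

\begin{theorem}\label{th-cal}
Fix $M\ge2$ and $\alpha>0$. If $K\to\infty$ and $\log T/\log K\to\alpha$,
then
$$
\frac{c_M}{\alpha+2}\le\liminf\Cal(K,T)\le\limsup\Cal(K,T)
\le\frac{c_M}{\alpha}.
$$
For every fixed $\epsilon>0$, as $K\to\infty$,
$$
K^{c_M/\epsilon-2-o(1)}\le T_\epsilon(K)\le K^{c_M/\epsilon+o(1)}.
$$
\end{theorem}

Both halves of the proof use the function
\begin{equation}\label{cost}
\kappa(\mu,\eta)=\inf_q\Bigl(\rho(q,\mu)+\sum_{i=1}^M\eta(i)\rho(q,\e_i)\Bigr),
\qquad \mu,\eta\in\mathbb R^M_+ .
\end{equation}
It is nonnegative, continuous and positively homogeneous. It is the cost of
choosing one row for a signal which either keeps its usual outcome
frequencies, proportional to $\mu$, or arrives in a burst of identical
outcomes $i$, with weight $\eta(i)$. Informally, bursts can raise the local
frequency of a typical signal by a factor of at most $K$, so they affect a
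share $1/\alpha$ of the time scales. The constant $c_M$ is the largest total
cost of a chain of bursts of unit mass.

\medskip\noindent
{\bf Construction of the market}.
The next lemma holds for every $\rho$ as above. The market in its proof
ignores the moves of {\it Investor}.

\begin{lemma}\label{market}
Let $L,n,Q,m\ge1$ and $B\ge2$ be integers. Let
$\eta_{u,l}\in\mathbb R^M_+$, $1\le u,l\le L$, satisfy
$\sum_{u,l}|\eta_{u,l}|=1$, and put $\mu_{u,l}=\sum_{h<l}\eta_{u,h}$. If
$K\ge mLnQ^L$ and $T\le B^L$, then for every $\gamma>0$
$$
V_\rho(K,T)\ge v-\gamma-2\Lambda T e^{-m\gamma^2/(2\Lambda^2)},
$$
where
$$
v=\min_l\sum_u\kappa(\mu_{u,l},\eta_{u,l})
-2\Lambda\Bigl(\frac{LB}{n}+\frac1Q\Bigr).
$$
If $Q=1$, one may instead take
$v=\min_l\sum_u\kappa(0,\eta_{u,l})-\Lambda LB/n$.
\end{lemma}

\noindent{\it Proof}.
We build a random sequence of distributions on $LnQ^L$ signals and a test for
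each table. Then we mix $m$ independent copies.

{\it One copy}. For $1\le l\le L+1$ cut $\{1,\dots,B^L\}$ into consecutive
blocks of length $B^{l-1}$, said to have level $l$. Let $I_l(t)$ be the block
of level $l$ containing $t$. A signal is a pair $(u,y)$, where $1\le u\le L$
and
$$
y=(y_0,y_1,\dots,y_L)\in\{1,\dots,n\}\times\{1,\dots,Q\}^L .
$$
Attach to each block $I$ of level $l\le L$ the following variables, all
independent:
\begin{itemize}
\item a uniform {\it label} in $\{1,\dots,Q\}$;
\item a uniform vector $(y_0,\dots,y_l)$;
\item for each $u$, an outcome $x_u(I)$ with law $\eta_{u,l}/|\eta_{u,l}|$
(any law if $\eta_{u,l}=0$).
\end{itemize}
The {\it address} $y(I)$ is this vector followed by the labels of the
ancestors of $I$ of levels $l+1,\dots,L$. Define a distribution $\pi_t$ on
signal--outcome pairs by giving, for each $u$ and $l$, mass $|\eta_{u,l}|$ to
the signal $(u,y(I_l(t)))$ with the outcome $x_u(I_l(t))$.

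{\it The test}. Choose $\g(q,\n)\in G(q)$ with
$\g(q,\n)\cdot\n=\rho(q,\n)$. Fix a round $\tau$ and a table $\s$. Call a
block {\it marked} if its parent contains $\tau$; there are $LB$ such blocks.
For each signal $j=(u,y)$ define $\g_j\in G(\s_j)$ as follows.
\begin{itemize}
\item If $y$ is the address of exactly one marked block $I$, put
$\g_j=\g(\s_j,\e_{x_u(I)})$.
\item If $y$ is the address of no marked block, and $y_l$ differs from the
label of $I_l(\tau)$ for some $l\ge1$, take the largest such $l$ and put
$\g_j=\g(\s_j,\mu_{u,l})$.
\item Otherwise put $\g_j=0$.
\end{itemize}
Denote this test by $\g^{\tau,\s}$, and let
$\langle\g^{\tau,\s},\pi_t\rangle=\sum_{j,i}\g_j(i)\pi_t(j,i)$. Let
${\cal H}_\tau$ be generated by the variables of the blocks which begin
before $\tau$. We claim that
\begin{equation}\label{test}
E\bigl(\langle\g^{\tau,\s},\pi_t\rangle\mid{\cal H}_\tau\bigr)\ge v
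\qquad\mbox{for all }t\ge\tau .
\end{equation}

Let $l\ge1$ be least with $\tau\in I_{l+1}(t)$. None of the blocks
$I_1(t),\dots,I_l(t)$ begins before $\tau$. Condition on the variables of all
other blocks. Let $Y$ be the set of vectors $y$ whose coordinates above $l$
are the labels of $I_{l+1}(\tau),\dots,I_L(\tau)$. For each $h\le l$ the
address of $I_h(t)$ is uniform on $Y$ and independent of the outcomes of this
block. We bound the expected contribution of the atom of $\pi_t$ with indices
$u,h$.

If $h>l$, the block $I_h(t)$ is marked, so the contribution is nonnegative.

If $h=l$, the block is marked. Except with probability at most $LB/n$, its
coordinate $y_0$ differs from those of the other marked blocks. The
contribution is at least
$$
\frac1{|Y|}\sum_{y\in Y}\sum_i\eta_{u,l}(i)\rho(\s_{(u,y)},\e_i)
-\Lambda|\eta_{u,l}|\frac{LB}{n}.
$$

If $h<l$, the block is not marked and $I_l(t)\ne I_l(\tau)$. Except with
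probability at most $LB/n+1/Q$, its address belongs to no marked block and
the labels of $I_l(t)$ and $I_l(\tau)$ differ. The second rule then applies
with this $l$. The contribution is at least
$$
\frac1{|Y|}\sum_{y\in Y}\g(\s_{(u,y)},\mu_{u,l})\cdot\eta_{u,h}
-2\Lambda|\eta_{u,h}|\Bigl(\frac{LB}{n}+\frac1Q\Bigr).
$$
Summed over $h<l$, these scalar products give $\rho(\s_{(u,y)},\mu_{u,l})$.
Now (\ref{cost}), applied for each $u$ and $y$, yields (\ref{test}). If
$Q=1$, the second rule never applies, so an atom with $h<l$ contributes at
least $-\Lambda|\eta_{u,h}|LB/n$. This gives (\ref{test}) with the second
value of $v$.

{\it Many copies}. Take $m$ independent copies on disjoint sets of signals.
From now on $\pi_t$ is the average of their distributions, and
$\g^{\tau,\s}$ combines their tests and vanishes on unused signals. Given the
copies, {\it Market} draws the pairs $(z_t,x_t)$ independently from $\pi_t$.

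Call $(\tau,\s)$ {\it good} if
$\langle\g^{\tau,\s},\pi_t\rangle\ge v-\gamma$ for all $\tau\le t\le T$.
Given the variables of the blocks which begin before $\tau$, the copies are
independent of each other and of $w_\tau$. By (\ref{test}) and Hoeffding's
inequality, a fixed pair then fails to be good with conditional probability
at most $\beta=Te^{-m\gamma^2/(2\Lambda^2)}$. So the expected sum of
$w_\tau(\s)$ over the pairs which are not good is at most $\beta T$.

Let $\tau(\s)$ be the first $\tau$ for which $w_\tau(\s)>0$ and $(\tau,\s)$
is good. If there is none, put $\tau(\s)=\infty$ and use the zero test. By
the definition of $\rho$, the error is at least
$$
\frac1T\sum_{t=1}^T\sum_{\s}w_t(\s)\,\g^{\tau(\s),\s}_{z_t}(x_t).
$$
A term with $t<\tau(\s)$ is at least $-\Lambda w_t(\s)$, and these terms have
expected total weight at most $\beta T$. For the other terms, condition on
all the copies, on the play before round $t$ and on $w_t$. This determines
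whether $\tau(\s)\le t$ and, if so, the test, while $(z_t,x_t)$ still has law
$\pi_t$. Hence such a term has conditional expectation at least
$(v-\gamma)w_t(\s)$. Since $v\le\Lambda$, the expected error is at least
$v-\gamma-2\Lambda\beta$. \qed

\medskip
Fix $L$, the array $\eta$, and $0<\alpha'<L$. Apply the lemma with
$B=\lceil K^{\alpha'/L}\rceil$, $n=LBQ$ and $m=\lceil\log^2K\rceil$. Let
$K\to\infty$, and then $Q\to\infty$ and $\gamma\to0$. We obtain
\begin{equation}\label{asymp}
\liminf_{K\to\infty}\ \min_{T\le K^{\alpha'}}V_\rho(K,T)\ge
\min_l\sum_u\kappa(\mu_{u,l},\eta_{u,l}).
\end{equation}

\noindent{\it Proof of the lower bounds in Theorem~\ref{th-cal}}.
Read the indices of unit vectors modulo $M$, and put
$\h_l=\sum_{i\ge0}2^{-i-1}\e_{l-i}$. This is a probability vector, and
$2\h_l=\h_{l-1}+\e_l$. Its largest coordinate is $2^{M-1}/(2^M-1)$, and its
coordinate number $l+1$ is $1/(2^M-1)$. Therefore
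$$
\kappa(\h_{l-1},\e_l)=\|\h_{l-1}-\e_l\|_1=c_M,\qquad
\kappa(0,2\h_1)=4\Bigl(1-\frac{2^{M-1}}{2^M-1}\Bigr)=c_M .
$$
Let $a_u=1/(2L+2)$ for $u<L$ and $a_L=1/(L+1)$. Put
$$
\eta_{u,1}=a_u2^{2-u}\h_1,\qquad
\eta_{u,l}=a_u2^{l-u}\e_l\quad(2\le l\le u),
$$
and $\eta_{u,l}=0$ for $l>u$. By induction,
$\sum_{h\le l}\eta_{u,h}=a_u2^{l+1-u}\h_l$ for $l\le u$. So the total mass is
$\sum_u2a_u=1$, and for every $l$
$$
\sum_u\kappa(\mu_{u,l},\eta_{u,l})\ge c_M\sum_{u=l}^La_u2^{l-u}
=\frac{c_M}{L+1}.
$$
Use (\ref{asymp}) with $L=\lfloor\alpha\rfloor+1$ and $\alpha<\alpha'<L$.
This gives the bound $c_M/(\alpha+2)-o(1)$ for all $T\le K^{\alpha'}$ at
once. In particular, if $0<\alpha<c_M/\epsilon-2$, then
$T_\epsilon(K)>K^\alpha$ for large $K$. \qed

\medskip\noindent
{\bf Construction of the forecasts}.
In the rest of this section $\rho$ is the calibration function. We first find
a concave function whose increments pay for $\kappa$.

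\begin{lemma}\label{bellman}
For each integer $H\ge1$ there is a concave, nondecreasing function
$W:\mathbb R^M_+\to\mathbb R_+$, which is $2(H+1)$-Lipschitz for the $l_1$
norm, such that for all $\mu,\eta$
$$
W(\mu)\le(c_M+2^{1-H})|\mu|,\qquad
W(\mu+\eta)-W(\mu)\ge\kappa(\mu,\eta).
$$
\end{lemma}

\noindent{\it Proof}.
For a sequence $i_1,i_2,\dots$ of outcomes let $\nu_n$ be the number of
$n'<n$ with $i_{n'}=i_n$. For $\y\in\mathbb R^M_+$ put
\begin{align*}
F(\y)&=\inf_{i_1,i_2,\dots}\ \sum_{n\ge1}2^{-n}\min\{H,\ \y(i_n)+\nu_n\},\\
W(\mu)&=2\inf_{\y\in\mathbb R^M_+}\bigl((1-F(\y))|\mu|+\y\cdot\mu\bigr).
\end{align*}
The function $F$ is concave and nondecreasing, $0\le F\le H$, and
$F(\y+{\bf 1})\le F(\y)+1$. Truncating the coordinates of $\y$ at $H$ does
not change $F$, so the second infimum can be taken over $[0,H]^M$. Thus $W$
is concave, positively homogeneous and $2(H+1)$-Lipschitz.

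At most $rM$ indices $n$ have $\nu_n<r$, so the other indices have total
weight $\sum2^{-n}\ge2^{-rM}$. Hence
$$
F(0)\ge\sum_{r=1}^H2^{-rM}\ge\frac1{2^M-1}-2^{-H},
$$
and the choice $\y=0$ gives the upper bound on $W$.

Sequences which start with $i$ show that $2F(\y)\le\y(i)+F(\y+\e_i)$. Fix
$\y$ and put $\w(i)=(F(\y)-\y(i))_+$. If $\y'\ge\y$ and $\y'(i)=\y(i)$, then
$$
F(\y'+\e_i)-F(\y')\ge(F(\y')-\y(i))_+\ge\w(i).
$$
Adding distinct unit vectors one at a time, we get
\begin{equation}\label{slope}
F(\y+\xi)\ge F(\y)+\w\cdot\xi
\end{equation}
for $\xi\in\{0,1\}^M$, and by concavity for $\xi\in[0,1]^M$. The case
$\xi={\bf 1}$ gives $|\w|\le1$.

By homogeneity and continuity it suffices to prove the last inequality of the
lemma for $|\mu|=1$. Let $i^*$ maximize $\eta(i)$, and put
$c=(\eta(i^*)-1)_+$ and $\xi(i)=(\eta(i)-c)_+\in[0,1]$. Obtain $q$ from $\mu$
by moving to $i^*$ the mass of all $i$ with $\eta(i)<c$. If the moved mass is
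$a$, then $\|\mu-q\|_1=2a$ and $\eta\cdot q=a+c+\xi\cdot\mu$. Since
$\rho(q,\e_i)=2-2q(i)$, it follows that
\begin{equation}\label{costbound}
\kappa(\mu,\eta)\le2(|\eta|-c-\xi\cdot\mu).
\end{equation}
On the other hand $\eta\le\xi+c{\bf 1}$, so by (\ref{slope})
$$
F(\y)|\eta|-\y\cdot\eta\le\w\cdot\eta\le\w\cdot\xi+c
\le F(\y+\xi)-F(\y)+c .
$$
Rearranging gives
\begin{align*}
&(1-F(\y))|\mu+\eta|+\y\cdot(\mu+\eta)\\
&\qquad\ge\bigl(1-F(\y+\xi)+(\y+\xi)\cdot\mu\bigr)
+\bigl(|\eta|-c-\xi\cdot\mu\bigr).
\end{align*}
By (\ref{costbound}) the right side is at least
$(W(\mu)+\kappa(\mu,\eta))/2$. Taking the infimum over $\y$ proves the
inequality. As $\kappa\ge0$ and $W(0)=0$, the function $W$ is nondecreasing
and nonnegative. \qed

\medskip\noindent{\it Proof of the upper bounds in Theorem~\ref{th-cal}}.
Fix integers $H\ge1$ and $B\ge2$, and a number $0<\theta<1$. Put
$D=\lfloor\log_BT\rfloor-1$, so that $D/\log_BK\to\alpha$. We restart the
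strategy every $B^D$ rounds. The incomplete last period adds at most $2/B$ to
the error. By subadditivity it suffices to treat one period.

{\it Step 1: reduction to a deterministic problem}. Cut the period into
blocks of length $B^{D-d}$, said to have depth $d$, for $0\le d\le D$. Each
block $I$ of depth $d\ge1$ gets a table $\s^I$, a function of the signals and
outcomes before $I$. In each round {\it Investor} draws $d$ uniformly from
$\{1,\dots,D\}$ and uses the table of the current block of depth $d$.

Among the rounds $t\in I$ with $z_t=j$, call the first $D^2$ {\it early} and
the others {\it late}. Put
$$
\Psi_{I,j}=\sum_{\rm early}\|\e_{x_t}-\s^I_j\|_1
+\Bigl\|\sum_{\rm late}(\e_{x_t}-\s^I_j)\Bigr\|_1,\qquad
\Psi=\frac1{DB^D}\sum_{I,j}\Psi_{I,j}.
$$
Let $\chi_t$ indicate that the depth of $I$ is drawn in round $t$. The
martingale sums
$\zeta_{I,j}=\sum_{\rm late}(\chi_t-1/D)(\e_{x_t}-\s^I_j)$ satisfy
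$\sum_jE\|\zeta_{I,j}\|_2^2\le2|I|/D$, and at most $|I|/D^2$ of them are
nonzero. By the Cauchy--Schwarz inequality,
$E\sum_j\|\zeta_{I,j}\|_1\le|I|\sqrt{2M/D^3}$. Bounding the early rounds by
the triangle inequality, we see that the expected error of the period is at
most $E\Psi+\sqrt{2M/D}$.

It remains to choose the tables so that $\Psi$ is small for every sequence
$\omega$ of signals and outcomes. There are finitely many sequences. The
rules for choosing tables form a finite product of simplices, on which $\Psi$
is convex and continuous. By the minimax theorem it is enough to bound
$E\Psi$ when $\omega$ has an arbitrary law and the rule may depend on that
law.

{\it Step 2: the error at one depth}. Let $t$ be a uniform round of the
period, independent of $\omega$. Put $Z=z_t$ and $X=x_t$, and let $I_d$ be
the block of depth $d$ containing $t$. Let ${\cal F}_d$ be generated by $Z$,
$I_d$ and the part of $\omega$ before $I_d$. Let ${\cal G}_d$ be generated by
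$Z$, $I_d$ and all of $\omega$. Both families increase with $d$. The row
$q_d=\s^{I_d}_Z$ may be any ${\cal F}_d$-measurable probability vector.

Let $N_d$ be the number of rounds of $I_d$ with signal $Z$. Given
${\cal G}_d$, the round $t$ is uniform among them. So the distribution of
their outcomes is the martingale $\f_d=E(\e_X\mid{\cal G}_d)$, and
$$
E\Psi=\frac1D\sum_{d=1}^DE\,\frac{\Psi_{I_d,Z}}{N_d}.
$$
Let $N'_d$ be the number of rounds of $I_{d-1}$ which precede $I_d$ and have
signal $Z$, and let $\f'_d$ be the distribution of their outcomes (uniform if
there are none). Both are ${\cal F}_d$-measurable. Define the event
$A_d=\{N'_d\ge\theta N_{d-1}\}\in{\cal G}_d$, and put
$$
\mu_d=E(\e_X1_{A_d}\mid{\cal F}_d),\qquad
\eta_d=E(\e_X1_{A_d^c}\mid{\cal F}_d).
$$
We choose $q_d$ to attain the infimum in $\kappa(\mu_d,\eta_d)$.

By the triangle inequality, $\Psi_{I_d,Z}/N_d$ is bounded by each of
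$$
E(\|\e_X-q_d\|_1\mid{\cal G}_d)\qquad\mbox{and}\qquad
\|\f_d-q_d\|_1+4\min\{1,D^2/N_d\}.
$$
Use the first bound off $A_d$ and the second on $A_d$. Put
$\Delta_d=E(\|\f_d-\f'_d\|_11_{A_d}\mid{\cal F}_d)$. Then
$\|\mu_d-|\mu_d|\f'_d\|_1\le\Delta_d$, and therefore
$$
E(\|\f_d-q_d\|_11_{A_d}\mid{\cal F}_d)
\le\Delta_d+|\mu_d|\,\|\f'_d-q_d\|_1\le2\Delta_d+\rho(q_d,\mu_d).
$$
Consequently
\begin{equation}\label{psi}
E\Psi\le\frac1D\sum_{d=1}^DE\Bigl(\kappa(\mu_d,\eta_d)+2\Delta_d
+4\cdot1_{A_d}\min\{1,D^2/N_d\}\Bigr).
\end{equation}

The last two terms are negligible. The vector $\f'_d$ is a weighted average
over the children of $I_{d-1}$ which precede $I_d$. On $A_d$ these children
contain at least a share $\theta$ of the $N_{d-1}$ rounds, so
$$
\|\f'_d-\f_{d-1}\|_1\le\theta^{-1}E(\|\f_d-\f_{d-1}\|_1\mid{\cal G}_{d-1}).
$$
Since $\sum_dE\|\f_d-\f_{d-1}\|_2^2\le1$, we get
$\sum_dE\Delta_d\le(1+\theta^{-1})\sqrt{MD}$. Next, $N_d\ge1$ is
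nonincreasing in $d$, and $N_d\le(1-\theta)N_{d-1}$ on $A_d$. Hence
$$
\sum_d1_{A_d}\min\{1,D^2/N_d\}\le\sum_{i\ge0}\min\{1,D^2(1-\theta)^i\}
=O(\log D).
$$

{\it Step 3: the potential}. Let $r_d=\log_B(|I_d|/N_d)\ge0$; this measures
how rare the signal $Z$ is in $I_d$. The mean of $r_0$ given $\omega$ is the
entropy of a distribution on $K$ points, so $Er_0\le\log_BK$. For a bounded
random variable $r$ put
$$
J_d(r)=\int_{-1}^{\infty}
W\bigl(E(\e_X1_{\{r>\beta\}}\mid{\cal F}_d)\bigr)\,d\beta\ \ge0 .
$$
Lemma~\ref{bellman} gives
\begin{align}
EJ_0(r_0)&\le(c_M+2^{1-H})(1+\log_BK),\label{J1}\\
EJ_d(r)&\le EJ_{d-1}(r),\label{J2}\\
EJ_d(r)&\le EJ_d(r')+2(H+1)E(r-r')_+ .\label{J3}
\end{align}
Here (\ref{J2}) is Jensen's inequality, and (\ref{J3}) holds because $W$ is
nondecreasing and Lipschitz.

Fix $d$ and put $\delta=\log_B(1/\theta)$. The variable
$\hat r=\log_B(|I_{d-1}|/N'_d)\in[r_{d-1},\infty]$ is
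${\cal F}_d$-measurable, and $\hat r\le r_{d-1}+\delta$ on $A_d$. Define
$$
r^-=r^+=\hat r\ \mbox{ on }A_d,\qquad
r^-=r_{d-1},\quad r^+=r_{d-1}-1\ \mbox{ off }A_d .
$$
Then $0\le r^-\le\hat r$. The event $\{r^+>\beta\}$ coincides with
$\{r^->\beta+1\}$ when $\beta<\hat r-1$, coincides with $A_d$ when
$\hat r-1\le\beta<\hat r$, and is empty when $\beta\ge\hat r$. Thus
\begin{equation}\label{drop}
J_d(r^-)-J_d(r^+)=W(\mu_d+\eta_d)-W(\mu_d)\ge\kappa(\mu_d,\eta_d).
\end{equation}
This includes the case $\hat r=\infty$, in which $\mu_d=0$.

We now compare $r^-$ and $r^+$ with $r_{d-1}$ and $r_d$. First,
$r^--r_{d-1}\le\delta$. Next,
$$
r_d-r_{d-1}=\log_B\frac{N_{d-1}}{BN_d},\qquad
E\Bigl(\frac{N_{d-1}}{N_d}\Bigm|{\cal G}_{d-1}\Bigr)\le B,
$$
because the last expectation counts the children of $I_{d-1}$ in which $Z$
occurs. As $(\ln a)_+\le a$, we have $E(r_d-r_{d-1})_+\le1/\ln B$. There are
three cases.
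\begin{itemize}
\item On $A_d$ we have $r_d-r^+\le r_d-r_{d-1}$.
\item Off $A_d$, if $N_d\ge\theta N_{d-1}$, then $r_d-r^+\le\delta$.
\item Otherwise $r_d-r^+=r_d-r_{d-1}+1$ and $N'_d+N_d<2\theta N_{d-1}$. Then
$t$ is among the first $2\theta N_{d-1}$ rounds of $I_{d-1}$ with signal $Z$,
which has probability at most $2\theta$.
\end{itemize}
Hence $E(r_d-r^+)_+\le\delta+2\theta+1/\ln B$. By (\ref{J2})--(\ref{drop}),
$$
E\kappa(\mu_d,\eta_d)\le EJ_{d-1}(r_{d-1})-EJ_d(r_d)
+2(H+1)\Bigl(2\delta+2\theta+\frac1{\ln B}\Bigr).
$$
Sum over $d$ and use (\ref{psi}) and (\ref{J1}). All the estimates are
uniform in the law of $\omega$, so Step~1 gives
$$
\limsup\Cal(K,T)\le\frac{c_M+2^{1-H}}{\alpha}
+2(H+1)\Bigl(2\delta+2\theta+\frac1{\ln B}\Bigr)+\frac2B .
$$
Let $B\to\infty$, then $\theta\to0$, and then $H\to\infty$. The bound on
$T_\epsilon(K)$ follows by taking any $\alpha>c_M/\epsilon$. \qed

\section{Remarks on the rate of convergence}\label{rate}

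Theorem~\ref{th-cal} keeps the accuracy fixed while $K$ grows. When a grid of
signals is refined, as in~\cite{V}, the two change together. The case $Q=1$
of Lemma~\ref{market} covers this situation with a worse constant. Put
\begin{equation}\label{R}
R=\max_\pi\kappa(0,\pi),
\end{equation}
where $\pi$ runs over probability vectors.

\begin{theorem}\label{th-rate}
Suppose $R>0$. There is a constant $C$, depending only on an upper bound for
$\Lambda/R$, with the following property. If $L\ge1$ and $B\ge2$ are
integers, $K\ge CL^6B\log B$ and $T\le B^L$, then $V_\rho(K,T)\ge R/(2L)$.
\end{theorem}

\noindent{\it Proof}.
Let $\pi$ attain (\ref{R}). Put $\eta_{l,l}=\pi/L$, and $\eta_{u,l}=0$ for
$u\ne l$. Apply Lemma~\ref{market} with $Q=1$, $\gamma=R/(8L)$ and
$$
n=\Bigl\lceil\frac{4\Lambda L^2B}{R}\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{128\Lambda^2L^2}{R^2}\ln\frac{16\Lambda LB^L}{R}\Bigr\rceil .
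$$
The resulting bound is at least
$(1-\frac14-\frac18-\frac18)R/L$, and $mLn\le CL^6B\log B$. \qed

\medskip
For calibration with any $M\ge2$ we have $R\ge1$ and $\Lambda=2$, so $C$ is
absolute. Take $B=\lceil K^{1/8}\rceil$. For all large $K$ and
$2\le T\le\exp(K^{1/7})$ we obtain
$$
\Cal(K,T)\ge\frac{1}{2\lceil8\log T/\log K\rceil}.
$$

The rate for Lipschitz portfolios in~\cite{V} is found by adding the
calibration error to the mesh $1/K$ of the grid of signals, and it is a
negative power of $\log T$. With $B=2$ and $L=\lceil\log T\rceil$,
Theorem~\ref{th-rate} gives
$$
1/K+\Cal(K,T)\ge c(\log T)^{-6}
$$
for all $K$ and all $T\ge2$, with an absolute $c>0$. So no choice of grid or
of table-announcing forecaster makes this sum decay as a power of $T$, even
with two return vectors.

The proof of Lemma~\ref{market} is unchanged if $w_t(\s)=\P_t(\s)$ is used in
(\ref{error}). Let the rows be two actions, let $M=2$, and let the payoff be
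$1$ if the action equals the outcome and $0$ otherwise. With
$\rho(q,\n)=\max_i\n(i)-\n(q)$, the error is then the usual average swap
regret of a player with $K$ types and two actions. Here $R=1/2$ and
$\Lambda=1$. Take $B=\lceil K^{1/8}\rceil$ and
$L=\lfloor1/(5\epsilon)\rfloor$. For large $K$ and
$K^{-1/7}\le\epsilon\le1/5$, swap regret $\epsilon$ requires
$K^{\Omega(1/\epsilon)}$ rounds. This strengthens the bound of~\cite{DFGSZ}.
In this range it matches the $(K/\epsilon)^{O(1/\epsilon)}$ rounds
of~\cite{DDFG,PR} up to a constant factor in the exponent.

\section{Competing with replacements of stationary strategies}\label{wealth}

Now let the rows be portfolios. A table is then a stationary strategy, filed
as a standing order before the signal is published. Put
$$
\rho(q,\n)=\max_{\b\in\Gamma}\sum_{i=1}^M\n(i)
\log\frac{\b\cdot\a_i}{q\cdot\a_i},\qquad
\Lambda=\log\frac{\lambda_2}{\lambda_1}.
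$$
The error (\ref{error}) equals $T^{-1}\log(S_T/S^*_T)$. Here $S^*_T$ is the
wealth of {\it Investor}, and $S_T$ is the wealth obtained by replacing each
table with the best stationary strategy for the rounds in which that table
was used. Regrets of this kind, without side information, were introduced for
portfolios by Stoltz and Lugosi~\cite{SL}. We write $\Reg(K,T)$ for
$V_\rho(K,T)$.

This is the guarantee which calibration of tables provides. Indeed, if $q$ is
log-optimal for a distribution $p$, then $\g\cdot p\le0$ for all
$\g\in G(q)$, and so $\rho(q,\n)\le\Lambda\|\n-|\n|p\|_1$. It is stronger
than competing with a single stationary strategy, for which $O(K)$ rounds
suffice at a fixed accuracy~\cite{CO}.

Since $\rho(q,\e_i)$ is convex in $q$, the minimax theorem turns (\ref{R})
into
\begin{equation}\label{Rport}
R=\min_{q\in\Gamma}\max_i\log\frac{\|\a_i\|_\infty}{q\cdot\a_i}.
\end{equation}
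Suppose, for example, that the return vectors include the $k$ vectors with
one coordinate $\lambda_2$ and the others $\lambda_1$. Then the uniform
portfolio is optimal and
$R=\log\bigl(k\lambda_2/(\lambda_2+(k-1)\lambda_1)\bigr)$.

\begin{theorem}\label{th-wealth}
Fix return vectors $\a_1,\dots,\a_M\in[\lambda_1,\lambda_2]^k$ and a
non-integer $\alpha>0$. If $K\to\infty$ and $\log T/\log K\to\alpha$, then
$$
\Reg(K,T)\to\frac{R}{\lceil\alpha\rceil}.
$$
\end{theorem}

\noindent{\it Proof}.
Let $L=\lceil\alpha\rceil$, so that $L-1<\alpha<L$. The lower bound is
(\ref{asymp}) for the array used in the proof of Theorem~\ref{th-rate}.

For the upper bound we use the tree algorithm of~\cite{DDFG,PR} with one
extra, constant table. (A default prediction also occurs in~\cite{Sharp}.)
Put $B=\lceil K\log K\rceil$ and restart every $T_0=B^{L-1}=o(T)$ rounds. It
suffices to treat one period. Cut it into blocks of length $B^{L-1-d}$, of
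depths $d=0,\dots,L-1$. For a block $I$ put
$$
U_I(\s)=\sum_{t\in I}\log(\s_{z_t}\cdot\a_{x_t}),\qquad
U^*_I=\max_{\s\in\Gamma^K}U_I(\s).
$$
The whole period $I_0$ gets the table $\s^{I_0}$ all of whose rows equal a
minimizer in (\ref{Rport}). The $B$ children $I'$ of a block $I$ get the
successive tables of projected gradient ascent on the concave functions
$U_{I'}/|I'|$. In each round {\it Investor} draws one of the $L$ depths
uniformly and uses the table of the current block of that depth.

On a convex set of diameter $\Delta$, with gradients of norm at most $G$,
this method has regret $O(\Delta G\sqrt B)$ over $B$ steps~\cite{Zin}. Here
$\Delta\le\sqrt{2K}$ and $G\le\sqrt k\,\lambda_2/(\lambda_1\ln2)$. Hence
$$
\sum_{I'}U_{I'}(\s^{I'})\ge U^*_I-O\bigl(|I|\sqrt{K/B}\bigr).
$$
Summing over all blocks, the terms telescope:
$$
\sum_I\bigl(U^*_I-U_I(\s^I)\bigr)
\le\sum_{t\in I_0}\log\|\a_{x_t}\|_\infty-U_{I_0}(\s^{I_0})+o(T_0)
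\le RT_0+o(T_0).
$$

It remains to account for the random draws. By subadditivity, we may treat
the rounds in which the table of each block $I$ is drawn as a separate group.
If $I$ is a single round, its group contributes $(U^*_I-U_I(\s^I))/L$ in
expectation to the sum in (\ref{error}). Otherwise $|I|\ge B$. The $KM$
counts of signal--outcome pairs in the group differ from $1/L$ times the
counts in $I$ by martingale sums of total variance at most $|I|$. So the
expected contribution is at most
$$
\frac{U^*_I-U_I(\s^I)}{L}+\Lambda\sqrt{KM|I|},
$$
and the last term is $o(|I|)$ because $B/K\to\infty$. The expected error of
the period is therefore at most $R/L+o(1)$. \qed

\medskip
Thus $K^{1.01}$ rounds and $K^{1.99}$ rounds give the same limiting loss
$R/2$, while $K^{2.01}$ rounds give $R/3$.

\section{Conclusion}

For a fixed number $M\ge2$ of outcomes and a fixed small accuracy $\epsilon$,
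announcing a conditional forecast before the signal raises the time needed
for calibration from $O(K)$ to a power of $K$. We have found the exponent of
this power to within an additive two, and its leading term is
$(2-2/(2^M-1))/\epsilon$. When the error is measured by wealth, we have found
its exact limit over $K^\alpha$ rounds for all non-integer $\alpha$.

We have not determined the additive term in the exponent of
Theorem~\ref{th-cal}, or the behavior of $\Reg(K,T)$ at integer $\alpha$. The
forecaster of Theorem~\ref{th-cal} comes from a minimax argument, and we do
not know whether an efficient algorithm attains the constant $c_M$.

\end{document}
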